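\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RN}{\operatorname{RN}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\lsb}{\operatorname{lsb}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{One precision decides all large precisions for conservative
summation algorithms in binary floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study loop-free binary floating-point summation algorithms in which each
value is added at most once, and whose tests and specification only compare
signs and positions of leading and trailing bits. The exponent range is
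unbounded. This class contains 2Sum networks and recent algorithms for the
correctly rounded sum of two double-word numbers. For an algorithm with $n$
inputs and $s$ gates (such as 2Sum), let $m=n+2s+1$. We prove that if it is
correct in \emph{one} precision $p\geq 3m$, then it is correct in \emph{every}
precision larger than $m$. Any counterexample in a precision larger than $m$
extends to a family, given by Laurent polynomials in the unit round-off, that
is valid in all higher precisions. With a few more bits, relative error bounds
transfer too, up to an explicit factor close to $1$. A threshold linear in $m$
is necessary. The result becomes false if arbitrary values may be tested for
equality, or if an input is required to be an exact product.
\end{abstract}

\section{Introduction}

Theorems about error-free transformations usually assert that an algorithm
works in every precision beyond some small value. The evidence that a computer
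supplies most readily, whether a test, a counterexample or a bit-level proof,
concerns one precision. For instance, Graillat, Muller and Ogita~\cite{GMO}
reduce the correct rounding of $ab+cd$, $a+b+cd$, $a+b+c+d$ and $abc$ to that of
a sum of two double-word numbers. They give two algorithms for this sum, test
them in binary64, and prove them by separate case analyses. They also report
that some of their preliminary versions were wrong. One would like to know
whether the behaviour of such an algorithm in one precision determines its
behaviour in the others.

We show that it does, for a class of algorithms that we call
\emph{conservative} (Definition~\ref{def:alg}). The class is suggested by three
features of the algorithms of~\cite{GMO}: they forget that their inputs came
from products, they add each value only once, and they only test for signs,
zeros and midpoints. An execution of such an algorithm is a flow in a directed
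graph. We write this flow in radix $2^p$, with digits that are themselves
integer flows, and then read the same digits in radix $2^q$. If the digits are
chosen properly, the result is an execution in precision $q$ that takes the
same branches and succeeds or fails in the same way.

Our main result is Theorem~\ref{th:main}. It implies, for example, that a
conservative algorithm with four inputs and six gates that rounds correctly in
precision $53$ does so in every precision $p\geq 18$. A second consequence is
that parametric counterexamples need not be guessed: they can be computed from
a single numerical counterexample of sufficient precision.

\subsection{Notation and context}

All the values we handle are dyadic rationals. For $x\neq0$, let
$e(x)=\lfloor\log_2|x|\rfloor$, and let $\lambda(x)$ be the largest integer such
that $x\in2^{\lambda(x)}\Z$. We write
\[
\ufp(x)=2^{e(x)},\qquad \lsb(x)=2^{\lambda(x)},\qquad M(x)=|x|/\ufp(x)\in[1,2),
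\]
and $\ufp(0)=\lsb(0)=0$. The number $|x|$ is a power of $2$ exactly when
$e(x)=\lambda(x)$.

In precision $p\geq2$, the unit round-off is $u=2^{-p}$, and the set $\F$ of
floating-point (FP) numbers consists of $0$ and of the $x$ such that
$\lsb(x)>u\cdot\ufp(x)$. As in~\cite{GMO}, exponents are unbounded, so overflow
and underflow are not modelled. Rounding to nearest, with ties to even, is
denoted by $\RN$. A \emph{midpoint} is the mean of two consecutive FP numbers.
A \emph{double-word} (DW) number is a pair $(x_h,x_\ell)\in\F^2$ with
$x_h=\RN(x_h+x_\ell)$.

For $a,b\in\F$, the algorithm 2Sum~\cite{Knuth2} returns $h=\RN(a+b)$ and the
error $a+b-h$. The algorithm Fast2Sum~\cite{Dekker} returns $h$ and
$\RN(b-\RN(h-a))$. It agrees with 2Sum under the \emph{validity condition}
\begin{equation}\label{eq:valid}
a=0\quad\text{or}\quad\ufp(a)\geq\ufp(b).
\end{equation}

\subsection{Usual solutions for covering all precisions}

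The usual solution is a proof written for the algorithm at hand, sometimes
checked by a proof assistant~\cite{JMP,MR}. Such proofs are delicate: a
published error bound for DW addition was shown to be false in~\cite{JMP}.

Zhang and Aiken~\cite{ZA} automate proofs for branch-free networks of 2Sum
gates. They replace each number by its sign, its exponent and the lengths of
its leading and trailing runs of bits, and pass the resulting linear
constraints to a solver. Their work is the closest to ours, and our algorithms
extend their networks by allowing tests. Their abstraction is sound but not
complete, so a failed proof does not show that the algorithm is wrong.
Kouya~\cite{Kouya}, for example, lengthens an algorithm from $146$ to $176$
operations to make a nonoverlapping property provable, although no violation
had been observed.

On the side of counterexamples, one commonly guesses inputs that depend on $p$
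from experiments in small precisions. The library of Jeannerod et
al.~\cite{JLMP} checks such a guess, and Kornerup et al.~\cite{KLLM} use inputs
of this kind in their computer proof of the minimality of 2Sum. Some solvers
use reduced precision as a heuristic for finding models~\cite{ZWR}. These
methods do not guarantee that a counterexample survives a change of precision.

Finally, the statement that a conservative algorithm fails in some precision
can be written in existential B\"uchi--Semenov arithmetic, whose satisfiability
problem is in NP by a theorem of Chistikov, Mansutti and Starchak~\cite{CMS}.
Decidability is therefore not our contribution. What we prove is that the
answer does not depend on the precision beyond a small explicit threshold,
somewhat as the zero-one principle reduces sorting networks to one set of
keys~\cite{Knuth3}. We know of no earlier result of this kind. The main outside
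tool is the classical integrality of network flows~\cite{HK}.

\section{Preliminary results}

\subsection{Reducing correctness to a question about flows}

\begin{definition}
A \emph{network} is a finite directed multigraph, possibly with loops, whose
arcs are called \emph{wires}. A \emph{flow} $f$ assigns a dyadic rational $f_w$
to each wire $w$, in such a way that at each node the incoming values and the
outgoing values have the same sum.
\end{definition}

\begin{definition}\label{def:shape}
A \emph{shape condition} is a finite Boolean combination of conditions of the
following three forms:
\begin{itemize}
\item[(E1)] $f_v\bowtie0$;
\item[(E2)] $\alpha(f_v)\bowtie u^j\beta(f_w)$;
\item[(E3)] $2\ufp(f_v)\bowtie u^j\beta(f_w)$, and at least one of $|f_v|$ and
$|f_w|$ is a power of $2$.
\end{itemize}
Here $v$ and $w$ are wires (possibly equal), $j\in\Z$,
$\alpha,\beta\in\{\ufp,\lsb\}$, and $\bowtie$ is one of $<,=,>$. The condition
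is read \emph{in precision $p$} by setting $u=2^{-p}$.
\end{definition}

Shape conditions are unaffected when the whole flow is multiplied by a power
of $2$. They can express that a value is an FP number, that it has at most
$2p$ significant bits, that it is a power of $2$, or that a sequence is
nonoverlapping in Shewchuk's sense~\cite{Shewchuk}. They can also express
rounding. For $h\in\F\setminus\{0\}$ and $t\neq0$, the distance from $h$ to the
next FP number on the side of $h+t$ is
\[
\gamma(h,t)=\begin{cases}
u\cdot\ufp(h)&\text{if $|h|$ is a power of $2$ and $ht<0$,}\\
2u\cdot\ufp(h)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:RN}
Let $h,t,y$ be values of wires. The comparisons of $|y|$ with $\gamma(h,t)$ and
with $\gamma(h,t)/2$, where these are defined, are shape conditions. So are the
statements ``$h=\RN(h+t)$'', ``$h=\RN(h+t)$ and $h+t$ is a midpoint'', and
``$h$ is a faithful rounding of $h+t$''.
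\end{lemma}

\begin{proof}
If $\rho$ is a power of $2$, then $|y|<\rho$ means $\ufp(y)<\rho$, and
$|y|=\rho$ means that $|y|$ is a power of $2$ and $\ufp(y)=\rho$. Three values
of $\rho$ occur.
\begin{itemize}
\item For $\rho=u\cdot\ufp(h)$, we use (E2).
\item For $\rho=u\cdot\ufp(h)/2$, the number $|h|$ is a power of $2$, and we use
(E3).
\item For $\rho=2u\cdot\ufp(h)$, the inequality $|y|<\rho$ is
$\ufp(y)\leq u\cdot\ufp(h)$, and the equality is given by (E3).
\end{itemize}
Each of the three statements requires $h\in\F$ and is immediate to decide if
$ht=0$. Otherwise, write $\gamma=\gamma(h,t)$. Then $h=\RN(h+t)$ holds if and
only if either $|t|<\gamma/2$, or $|t|=\gamma/2$ and $2|t|<\lsb(h)$. The second
alternative is the midpoint case. In it $|t|$ is a power of $2$, so the parity
condition $2|t|<\lsb(h)$ has the form (E3). Faithful rounding is $|t|<\gamma$.
\end{proof}

\begin{definition}\label{def:alg}
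A \emph{conservative algorithm} is a loop-free program whose inputs
$x_1,\dots,x_n$ range over the dyadic rationals that satisfy a given shape
condition (for instance, they are FP numbers, or they form DW numbers). It may
branch on shape conditions on its variables, and it computes with two kinds of
\emph{gates}:
\begin{itemize}
\item an \emph{addition} takes one or more operands, and produces their sum
rounded to nearest together with the exact rounding error, which may be left
unused;
\item a \emph{flip} takes a DW number $(h,t)$ such that $h+t$ is a midpoint, and
produces $(h+2t,-t)$.
\end{itemize}
Along each path, every variable is used at most once, either as an operand or
as an output. Tests do not count as uses. The \emph{residual} is
$x_1+\dots+x_n$ minus the sum of the outputs. The \emph{specification} is a
shape condition on the variables and the residual. The algorithm is
\emph{correct in precision $p$} if the specification holds for all admissible
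inputs in that precision.
\end{definition}

A call to 2Sum and a plain FP addition are one gate each. By
Lemma~\ref{lem:RN}, applied to the output and the residual, correct rounding
and faithful rounding of $x_1+\dots+x_n$ are possible specifications. So are
exactness and nonoverlapping of the outputs.

\begin{lemma}\label{lem:reduce}
Consider a path with $s$ gates in a conservative algorithm with $n$ inputs.
There are a network with $n+2s+1$ wires and a shape condition $\Phi$, both
independent of $p$, such that the flows satisfying $\Phi$ in precision $p$ are
exactly the executions in precision $p$ that follow this path and violate the
specification.
\end{lemma}

\begin{proof}
Take one node for each gate, a root, and a collector. The $n$ input wires leave
the root, and two wires leave each gate. A wire used as an operand enters its
gate, an output enters the root, and every other wire enters the collector.
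One last wire, carrying the residual, goes from the collector to the root.
Gates preserve sums, so each execution is a flow.

Let $\Phi$ be the conjunction of the input condition, the outcomes of the
tests, the negation of the specification, and one condition for each gate. For
an addition with results $(h,t)$, this condition is $h=\RN(h+t)$. For a flip
from $(h,t)$ to $(h',t')$, it is $t'=-t$, which is a shape condition because
$|t|$ is a power of $2$. Together with conservation at the gate, the condition
determines the results from the operands. Hence a flow that satisfies $\Phi$
is the execution on its input values.
\end{proof}

A call to Fast2Sum counts as one gate if~\eqref{eq:valid} is made part of the
specification. If~\eqref{eq:valid} may fail, as in compensated summation, the
call can still be described exactly, at the cost of a second gate.

\begin{lemma}
Lemma~\ref{lem:reduce} remains true if unrestricted calls to Fast2Sum on FP
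numbers are allowed, each being counted as a test of~\eqref{eq:valid} and at
most two gates.
\end{lemma}

\begin{proof}
Suppose that~\eqref{eq:valid} fails, so that $|a|<\ufp(b)$. Let
$(h,t)=\text{2Sum}(a,b)$. The second result of Fast2Sum is
$t'=\RN(b-\RN(b-t))$. Since $|a+b|<4\ufp(b)$, we have
$|t|\leq2u\cdot\ufp(b)$. If $|b|$ is a power of $2$, then $|a+b|<2|b|$ and
$|t|\leq u|b|$. So $|t|\leq\gamma(b,-t)$ whenever $t\neq0$, and $\RN(b-t)$ is
either $b$ or its neighbour. Therefore $t'=0$ if $b=\RN(b-t)$, and
$t'=\sign(t)\gamma(b,-t)$ otherwise. This is a shape condition by
Lemma~\ref{lem:RN}. It suffices to add a node that splits $t$ into $t'$ and the
unused value $t-t'$.
\end{proof}

\subsection{Rounding a flow}

The next lemma is a variant of the standard rounding of a flow to an integer
flow. Some values, which we call \emph{anchors}, are prescribed.

\begin{lemma}\label{lem:round}
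Let $f$ be a flow, $k\in\Z$, and $A$ a set of wires. For $w\in A$, let
$a_w\in2^k\Z$, and assume $\sum_{w\in A}|f_w-a_w|<2^k$. Then there is a flow $g$
with values in $2^k\Z$ such that $|g_w-f_w|<2^k$ for all $w$, and $g_w=a_w$ for
$w\in A$.
\end{lemma}

\begin{proof}
After scaling, $k=0$. The real-valued flows $y$ with
$\lfloor f_w\rfloor\leq y_w\leq\lceil f_w\rceil$ for all $w$ form a polytope
that contains $f$. Its vertices are integral, because the incidence matrix of a
directed graph is totally unimodular~\cite{HK}. Each $a_w$ equals
$\lfloor f_w\rfloor$ or $\lceil f_w\rceil$, so $\sum_{w\in A}|y_w-a_w|$ is an
affine function on the polytope. It is less than $1$ at $f$, hence at some
vertex $g$. At $g$ it is a nonnegative integer, so it vanishes.
\end{proof}

\subsection{Choosing where to cut}

We need bit positions, spaced $p$ apart, at which Lemma~\ref{lem:round}
applies. Suppose that we are given a list of integers, called \emph{marks}, in
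which repetitions are allowed. For a mark $\mu$ and $k\in\Z$, define
\[
\omega(\mu,k)=\sum_{j\in\Z,\ \mu+jp\leq k}2^{\mu+jp-k},
\qquad W(k)=\sum_{\mu}\omega(\mu,k).
\]
We call $k$ \emph{free} if $W(k)<1$. This depends only on $k$ modulo $p$, and a
free $k$ is not congruent to any mark. Note that
\begin{equation}\label{eq:omega}
\omega(\mu,k)\geq2^{\mu-k}\ \text{ if }\mu\leq k,
\qquad\text{and}\qquad\omega(\mu,k)>2^{1-p}\ \text{ in all cases.}
\end{equation}

\begin{lemma}\label{lem:free}
With $N$ marks, at most $N$ residue classes modulo $p$ are not free.
\end{lemma}

\begin{proof}
Let $n_k$ be the number of marks congruent to $k$. Then $W(k)=W(k-1)/2+n_k$.
If $z\geq1$, then $\lfloor z/2\rfloor\leq\lfloor z\rfloor-1$. Hence
$\lfloor W(k)\rfloor-\lfloor W(k-1)\rfloor$ is at most $n_k$, and it is at most
$n_k-1$ when $k-1$ is not free. Over one period these differences add up to
$0$, and the $n_k$ add up to $N$.
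\end{proof}

\section{First transfer: raising the precision}\label{sec:up}

Let $f$ be a flow and $k\in\Z$. The integers $k_j=k+jp$ are the \emph{cuts}.
Both of our transfers use the following construction.

\begin{algorithm}[H]
\caption{\textbf{-- ChangePrecision}$(f,p,q,k)$.}\label{alg:change}
\begin{algorithmic}[1]
\STATE for each $j\in\Z$, choose a flow $g^j$ with values in $2^{k_j}\Z$ such
that $|g^j_w-f_w|<2^{k_j}$ for all $w$, and $g^j_w=0$ whenever
$|f_w|<2^{k_j}$
\STATE $D^j\gets2^{-k_j}(g^j-g^{j+1})$
\RETURN $f'=2^k\sum_jD^j\,2^{jq}$
\end{algorithmic}
\end{algorithm}

We have $g^j=f$ for small $j$ and $g^j=0$ for large $j$, so the sum is finite,
and it equals $f$ when $q=p$. Each $D^j$ is an integer flow with
$|D^j_w|\leq2^p$. In particular, $f'$ is a flow.

Bit positions will move according to the map
\[
\varphi(k+jp+i)=k+jq+i\qquad(j\in\Z,\ 0\leq i<p),
\]
which satisfies $\varphi(b+jp)=\varphi(b)+jq$. We say that $f'$ \emph{follows}
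$f$ if $\sign(f'_w)=\sign(f_w)$ for every wire $w$ and if, whenever
$f_w\neq0$,
\begin{equation}\label{eq:follow}
e(f'_w)=\varphi(e(f_w)),\qquad
\lambda(f'_w)=\varphi(\lambda(f_w)),\qquad
|M(f'_w)-M(f_w)|<2^{\kappa-e(f_w)},
\end{equation}
where $\kappa$ is the largest cut not exceeding $e(f_w)$.

\begin{lemma}\label{lem:up}
Give each nonzero wire the mark $e(f_w)+1$, and let $k$ be free. Then Line~1
of Algorithm~\ref{alg:change} can be carried out, and $f'$ follows $f$ for
every $q\geq p$.
\end{lemma}

\begin{proof}
At the cut $k_j$, give the anchor $0$ to the wires with $0<|f_w|<2^{k_j}$. By
\eqref{eq:omega}, each of them satisfies
$|f_w|<2^{e(f_w)+1}\leq2^{k_j}\omega(e(f_w)+1,k_j)$. Their absolute values
therefore add up to at most $2^{k_j}W(k_j)<2^{k_j}$, and
Lemma~\ref{lem:round} provides $g^j$.

Zero wires remain zero. Fix a nonzero wire, and write $x=f_w$, $x'=f'_w$,
$x_j=g^j_w$, $r_j=x-x_j$, $e=e(x)$, $\lambda=\lambda(x)$ and $d=q-p$. By
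symmetry we may assume $x>0$. We have
\[
x'=\sum_j2^{jd}(x_j-x_{j+1}).
\]

\emph{Trailing bit.} Let $k_n\leq\lambda<k_{n+1}$. Then $x_j=x$ for $j\leq n$,
so that
\begin{equation}\label{eq:trail}
2^{-nd}x'\in(x-x_{n+1})+2^{k_{n+1}+d}\,\Z.
\end{equation}
Since $x_{n+1}\in2^{k_{n+1}}\Z$, we have $\lambda(x-x_{n+1})=\lambda$. As
$\lambda<k_{n+1}+d$, this gives $\lambda(x')=\lambda+nd=\varphi(\lambda)$.

\emph{Leading bit.} Let $k_i\leq e<k_{i+1}$. Then $x_j=0$ for $j>i$, and
summation by parts gives
\begin{equation}\label{eq:lead}
y:=2^{-id}x'=x-(1-2^{-d})\sum_{j\leq i}2^{(j-i)d}\,r_j.
\end{equation}
Since $\varphi(e)=e+id$, it remains to show that
\begin{equation}\label{eq:goal}
2^e\leq y<2^{e+1}\qquad\text{and}\qquad|y-x|<2^{k_i}.
\end{equation}
This is clear if $d=0$. If $d>0$, the numbers $c_j=(1-2^{-d})2^{(j-i)d}$, for
$j\leq i$, are positive and add up to $1$, so $y=\sum_{j\leq i}c_jx_j$. Each of
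these $x_j$ lies in $[2^e,2^{e+1}]$, because both endpoints are multiples of
$2^{k_j}$. Each is at distance less than $2^{k_i}$ from $x$, and
$x_j=x<2^{e+1}$ for small $j$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:up}
Let $f$ be a flow on a network with $m\geq1$ wires, and let $p>m$. There are an
integer $k$ and Laurent polynomials $X_w$, with integer coefficients of
absolute value at most $2^p$, such that $f_w=2^kX_w(2^{-p})$ and the following
holds. For every $q\geq p$, the values $X_w(2^{-q})$ form a flow that satisfies
in precision $q$ exactly the shape conditions that $f$ satisfies in
precision~$p$.
\end{theorem}

\begin{proof}
There are at most $m<p$ marks, so a free $k$ exists by Lemma~\ref{lem:free}.
Apply Lemma~\ref{lem:up} and set $X_w(z)=\sum_jD^j_wz^{-j}$, so that
$f'_w=2^kX_w(2^{-q})$.

Signs are preserved, which settles (E1) and all comparisons that involve a zero
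wire. Otherwise, (E2) compares $b$ with $b'-jp$, where $b$ and $b'$ are values
of $e$ or $\lambda$ on wires of $f$. For $f'$ in precision $q$, it compares
$\varphi(b)$ with $\varphi(b')-jq=\varphi(b'-jp)$. The outcome is the same,
because $\varphi$ is strictly increasing. In particular, $|f'_w|$ is a power of
$2$ if and only if $|f_w|$ is. For (E3), the mark $e(f_v)+1$ is not a cut, so
$\varphi(e(f_v))+1=\varphi(e(f_v)+1)$, and the same argument applies.
\end{proof}

As an example, in precision $5$ we have $\text{2Sum}(29,23/4)=(34,3/4)$. The
marks are $5,3,6,0$, and $k=4$ is free since $W(4)=24/31$. We may take
$g^{0}=(32,0,32,0)$ and $g^{-1}=(29,11/2,34,1/2)$.
Algorithm~\ref{alg:change} then yields the identity
\[
\text{2Sum}(2-6u,\ 11u+16u^2)=(2+4u,\ u+16u^2),
\]
valid in every precision at least $5$.

\section{Second transfer: lowering the precision}\label{sec:down}

We now take $q=p-1$. Formula~\eqref{eq:lead} is no longer a convex combination,
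and a value close to a power of $2$ could be pushed across it. We prevent this
with more anchors, and hence more marks. A wire with value $x\neq0$ receives
three marks.
\begin{itemize}
\item If $|x|$ is a power of $2$, they are $e(x)$, $e(x)+1$ and $e(x)+2$.
\item Otherwise they are $e(x)+1$, $\lambda(x)+1$ and $\sigma(x)$, defined as
follows. Let $a(x)$ be the one of $\sign(x)2^{e(x)}$ and $\sign(x)2^{e(x)+1}$
that is nearer to $x$ (either one in case of a tie). Then $\sigma(x)$ is the
least integer $\sigma$ such that $|x-a(x)|<\frac34\,2^\sigma$.
\end{itemize}
Since $|x-a(x)|\leq2^{e(x)-1}$, we have $\sigma(x)\leq e(x)$. In both cases,
$e(x)+1$ and $\lambda(x)+1$ are marks.

\begin{lemma}\label{lem:down}
Assume $p\geq3$, and let $k$ be free for these marks. Then Line~1 of
Algorithm~\ref{alg:change} can be carried out in such a way that $f'$ follows
$f$ for $q=p-1$.
\end{lemma}

\begin{proof}
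Throughout, $u=2^{-p}\leq1/8$.

\emph{Step 1: choice of the flows $g^j$.} At a cut $\kappa=k_j$, a wire with
value $x\neq0$ receives an anchor by the first of the following rules that
applies, if any.
\begin{enumerate}
\item[(a)] If $|x|<2^\kappa$, the anchor is $0$.
\item[(b)] If $|x|$ is not a power of $2$ and $\sigma(x)\leq\kappa\leq e(x)$,
the anchor is $a(x)$, which is a multiple of $2^\kappa$.
\item[(c)] If $x$ is at distance less than $2u\cdot2^\kappa$ from a multiple of
$2^\kappa$, the anchor is that multiple.
\end{enumerate}
By~\eqref{eq:omega}, the distance from $x$ to its anchor is less than
$2^\kappa\omega(\mu,\kappa)$ for one of the marks $\mu$ of the wire: take
$\mu=\sigma(x)$ in case (b), and $\mu=e(x)+1$ in cases (a) and (c). The
distances thus add up to less than $2^\kappa$, and Lemma~\ref{lem:round}
provides $g^j$.

Since $\kappa$ is not a mark, an anchored value moves by less than
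$2^{\kappa-1}$. A nonzero value without an anchor is at distance at least
$2u\cdot2^\kappa$ from both adjacent multiples of $2^\kappa$. With the notation
of the proof of Lemma~\ref{lem:up}, we therefore have, for every wire and every
$j$,
\begin{equation}\label{eq:rj}
|r_j|\leq(1-2u)\,2^{k_j}.
\end{equation}

\emph{Step 2: trailing bit.} Fix a wire with $x>0$. Formulas~\eqref{eq:trail}
and~\eqref{eq:lead} hold with $d=-1$. If $k_n\leq\lambda<k_{n+1}$, then
$\lambda<k_{n+1}-1$, because $\lambda+1$ is a mark. So~\eqref{eq:trail} gives
$\lambda(x')=\varphi(\lambda)$ as before.

\emph{Step 3: leading bit.} Let $k_i\leq e<k_{i+1}$. We must
prove~\eqref{eq:goal}. For $n\in\Z$, define
$\varepsilon_n=\sum_{j\leq n}2^{n-j}r_j$. Only finitely many terms are nonzero,
so~\eqref{eq:rj} gives
\begin{equation}\label{eq:eps}
|\varepsilon_n|<(1-2u)\,2^{k_n}\sum_{l\geq0}(2u)^l=2^{k_n}.
\end{equation}
By~\eqref{eq:lead}, $y=x+\varepsilon_i$, which proves the second part
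of~\eqref{eq:goal}. If $x$ is a power of $2$, then $r_j=0$ for all $j\leq i$,
so $y=x$ and we are done.

Otherwise, write $a=a(x)$, $\sigma=\sigma(x)$ and $\rho=x-a$, and let $n$ now
be the largest index with $k_n<\sigma$. Since $\sigma\leq e$, we have $n\leq i$.
For $n<j\leq i$, rule (b) gives $r_j=\rho$. Hence
\[
y-a=\rho+(2^{i-n}-1)\rho+2^{i-n}\varepsilon_n=2^{i-n}(\rho+\varepsilon_n).
\]
The number $a$ is an endpoint of $[2^e,2^{e+1}]$, and $x$ is interior to this
interval. It thus suffices to show that $y-a$ has the sign of $\rho$ and that
$|y-a|<2^e$.

We begin with the sign. The minimality of $\sigma$ gives
$|\rho|\geq\frac34\,2^{\sigma-1}\geq\frac34\,2^{k_n}$.
\begin{itemize}
\item If $|\rho|\geq2^{k_n}$, then $|\varepsilon_n|<|\rho|$ by~\eqref{eq:eps}.
\item If $|\rho|<2^{k_n}$, then $x_n$ is $a$ or $a+\sign(\rho)2^{k_n}$, so
$\sign(\rho)(\rho+r_n)\geq2|\rho|-2^{k_n}\geq\frac12\,2^{k_n}$. On the other
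hand, $|\varepsilon_n-r_n|=2|\varepsilon_{n-1}|<2u\cdot2^{k_n}\leq\frac14\,2^{k_n}$.
\end{itemize}
In both cases $\rho+\varepsilon_n$ has the sign of $\rho$. We turn to the size.
\begin{itemize}
\item If $n=i$, then $k_i<\sigma\leq e$, and $|y-a|<2^{e-1}+2^{k_i}\leq2^e$.
\item If $n<i$, then $\sigma\leq k_{n+1}-1$, because the mark $\sigma$ is not a
cut. Thus $|\rho|<\frac38\,2^{k_{n+1}}$, while
$|\varepsilon_n|<u\,2^{k_{n+1}}\leq\frac18\,2^{k_{n+1}}$. It follows that
$|y-a|<2^{i-n-1}2^{k_{n+1}}\leq2^{k_i}\leq2^e$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{th:down}
Let $f$ be a flow on a network with $m\geq1$ wires, and let $p>3m$. There is a
flow $f'$ that satisfies in precision $p-1$ exactly the shape conditions that
$f$ satisfies in precision $p$.
\end{theorem}

\begin{proof}
There are at most $3m<p$ marks. Take any free $k$, and let $f'$ be given by
Lemma~\ref{lem:down}. We argue as for Theorem~\ref{th:up}. The map $\varphi$
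is now nondecreasing, and the only distinct integers that it identifies are
the pairs $k_j-1$, $k_j$. We check that no comparison involves such a pair.

No $e(f_w)$ or $\lambda(f_w)$ is congruent to $k-1$ modulo $p$, since
$e(f_w)+1$ and $\lambda(f_w)+1$ are marks. This settles (E2), and with it the
property of being a power of $2$.

Condition (E3) compares $e(f_v)+1$ with $b'-jp$, where $b'$ is $e(f_w)$ or
$\lambda(f_w)$. These two integers could only form such a pair if
$e(f_v)+2\equiv k$ and $b'\equiv k$ modulo $p$. If $|f_v|$ is a power of $2$,
then $e(f_v)+2$ is a mark. If $|f_w|$ is a power of $2$, then $b'=e(f_w)$ is a
mark. Either case contradicts the freeness of $k$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider a conservative algorithm with $n$ inputs and at most $s$ gates on each
path, and let $m=n+2s+1$.
\begin{enumerate}
\item If it is correct in one precision $p\geq3m$, then it is correct in every
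precision $q>m$.
\item If it is incorrect in one precision $q>m$, then there are Laurent
polynomials $X_1,\dots,X_n$, with integer coefficients of absolute value at
most $2^{3m}$, such that in every precision $p\geq\min(q,3m)$ the input
$(X_1(2^{-p}),\dots,X_n(2^{-p}))$ is admissible and violates the specification.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, a failure in precision $q$ is a flow on at most $m$
wires that satisfies a shape condition $\Phi$. If $q>3m$, repeated use of
Theorem~\ref{th:down} gives a flow that satisfies $\Phi$ in precision $3m$. In
all cases $\Phi$ is satisfied in precision $\min(q,3m)>m$.
Theorem~\ref{th:up} and Lemma~\ref{lem:reduce} then give the second statement,
which implies the first.
\end{proof}

\section{Applications}

\subsection{The sum of two DW numbers}

The algorithms CR-DWPlusDW-Shewchuk and CR-DWPlusDW of~\cite{GMO} each take two
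DW numbers. Apart from additions and tests of signs, they contain two
instructions, whose effect for all $p\geq2$ is established in Theorem~2.1
of~\cite{GMO} and in the proof of Lemma~2.2 of that paper. The first,
IsMidpoint, decides whether a DW number $(w_h,w_\ell)$ represents a midpoint.
The second, $\RN(w_h+\frac32w_\ell)$, is executed only at a midpoint, where it
returns $w_h+2w_\ell$. These are a shape test and a flip.

Both algorithms are therefore conservative. If the specification is correct
rounding together with~\eqref{eq:valid} for the call to Fast2Sum, then $n=4$,
$s=6$ and $m=17$, so that $3m=51<53$. For these two algorithms the proofs
in~\cite{GMO} reach lower precisions than Theorem~\ref{th:main} does. The
theorem, however, covers every conservative variant of this size, whatever the
order of its additions and whatever its tests. Each variant is either correct
for all $p\geq18$, or wrong for all $p\geq51$ on one parametric family of
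inputs. In the first case it rounds $ab+cd$, $a+b+cd$, $a+b+c+d$ and $abc$
correctly for all $p\geq18$, by the reductions of~\cite{GMO}.

More generally, the set of correct conservative algorithms with $n$ inputs and
at most $s$ gates is the same in all precisions $p\geq3(n+2s+1)$. So an
algorithm with $s$ gates that is correct and has the fewest gates in one of
these precisions has both properties in all of them.

\subsection{Relative error bounds}

A relative error bound is not a shape condition, but it transfers with a small
loss. To apply the next theorem to an algorithm, add to the network of
Lemma~\ref{lem:reduce} a node that merges the outputs and the residual into the
exact sum. Let $v$ carry the residual and $w$ the exact sum, and omit the
specification from $\Phi$. Then $m=n+2s+2$.

\begin{theorem}\label{th:error}
Let $\Phi$ be a shape condition on a network with $m$ wires, and let $v,w$ be
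wires. Let $\nu\in\Z$, let $C\geq1$ be real and $\tau\geq4$ an integer, and
assume
\[
p,q\geq3m+2\tau+\lceil\log_2C\rceil+2.
\]
If $|f_v|\leq C\,2^{-\nu p}|f_w|$ for all flows that satisfy $\Phi$ in precision
$p$, then
\[
|f_v|\leq\frac{C}{1-2^{3-\tau}}\,2^{-\nu q}|f_w|
\]
for all flows that satisfy $\Phi$ in precision $q$.
\end{theorem}

\begin{proof}
We may assume $p\neq q$. Let $c=\lceil\log_2C\rceil+2$ and
$C'=C/(1-2^{3-\tau})\leq2C$. Suppose that a flow $f$ violates the conclusion.
The situation $f_w=0\neq f_v$ is a shape condition and would transfer to
precision $p$, so both values are nonzero. For a flow considered in precision
$r$, write
\[
Q=2^{\nu r}\frac{|f_v|}{|f_w|}=2^\Delta\,\frac{M(f_v)}{M(f_w)},
\qquad\Delta=e(f_v)-\bigl(e(f_w)-\nu r\bigr).
\]
Initially $r=q$ and $Q>C'$. Whenever $Q\geq1$, we have $\Delta\geq0$.

Suppose that in a transfer from precision $r$ we choose $k$ outside the classes
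of $e(f_v)-i$ and $e(f_w)-i$ for $0\leq i<t$. By~\eqref{eq:follow}, the ratio
$M(f_v)/M(f_w)$ is then multiplied by at least
$(1-2^{-t})/(1+2^{-t})\geq1-2^{1-t}$. The new value of $\Delta$ is
$\Delta'=\varphi(e(f_v))-\varphi(e(f_w)-\nu r)$.

\emph{Case $q<p$.} Since $q>m+2\tau$, we can raise the precision to $p$ with
$t=\tau$. Here $\Delta'\geq\Delta$, so the new value of $Q$ exceeds
$(1-2^{1-\tau})C'>C$, a contradiction.

\emph{Case $q>p$.} We lower the precision from $r$ to $r-1$ for
$r=q,\dots,p+1$, with $t=t_r=\lfloor(r-1-3m-c)/2\rfloor\geq\tau$. We also
exclude the classes of $e(f_w)+1,\dots,e(f_w)+c$. A free class remains, because
$3m+2t_r+c<r$. If $0\leq\Delta\leq c$, then $\Delta'=\Delta$. If $\Delta>c$,
then $\Delta'\geq c$, and the new $Q$ exceeds $2^{c-1}\geq2C$. So, as long as
$Q\geq1$, each step multiplies $\min(Q,2C)$ by at least $1-2^{1-t_r}$. Each
integer occurs at most twice among the $t_r$, whence
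$\sum_r2^{1-t_r}<2^{3-\tau}$. Therefore $Q>(1-2^{3-\tau})C'=C\geq1$ after every
step. In precision $p$ this is a contradiction.
\end{proof}

This applies to DW addition algorithms. It also applies to Kahan's algorithm
for $ab+cd$~\cite{Higham}, provided that the two exact products are replaced by
arbitrary inputs with at most $2p$ significant bits.

\subsection{Checking one precision is a finite problem}

Even in one precision there are infinitely many inputs. Lemma~\ref{lem:down}
removes this difficulty as well.

\begin{theorem}\label{th:finite}
Let $\Phi$ be a shape condition on $m$ wires in which all exponents $j$ satisfy
$|j|\leq J$, and let $B=m(2Jp+7)$. If some flow satisfies $\Phi$ in precision
$p$, then so does an integer flow with $|f_w|<2^{B+1}$ for all $w$.
\end{theorem}

\begin{proof}
We may assume that the zero flow does not satisfy $\Phi$. Call the integers
$e(f_w)$ and $\lambda(f_w)$, for $f_w\neq0$, the \emph{positions} of $f$. Choose
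$f$ satisfying $\Phi$ so that the difference $L$ between its largest and
smallest positions is minimal, and scale it so that the smallest is $0$. It
suffices to show $L\leq B$.

Suppose $L>B$. We use Lemma~\ref{lem:down} with $L+1$ in the role of $p$.
Among $k=1,\dots,L$, at most $3m$ are not free, and at most $2m(Jp+2)$ are such
that $[k-Jp-2,k-1]$ contains a position. Choose $k$ outside these two sets.
The lemma gives a flow with the same signs, in which the positions below $k$
are increased by $1$ and the others are unchanged. Two positions on opposite
sides of $k$ still differ by at least $Jp+2$. Conditions (E2) and (E3), read in
precision $p$, only compare differences of positions with integers of absolute
value at most $Jp+1$. So the new flow satisfies $\Phi$ in precision $p$, which
contradicts the minimality of $L$.
\end{proof}

For correct rounding of sums of FP or DW numbers, with tests for signs and
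midpoints, we have $J=1$. By Theorems~\ref{th:main} and~\ref{th:finite},
correctness in all precisions above $m$ then amounts, for each path, to one
satisfiability problem on $m$ signed integers of $6m^2+7m+1$ bits.

\section{Limits of the transfer}

\paragraph{The thresholds must be linear.}
Take a network made of $m\geq2$ loops, so that every assignment is a flow. The
condition that $f_1,\dots,f_m$ are powers of $2$ with $2f_i=f_{i+1}$ for $i<m$
and $2f_m=u^{-1}f_1$ can be satisfied only for $p=m$. Hence the hypothesis
$p>m$ of Theorem~\ref{th:up} is optimal. The condition
\[
\lsb(f_1)<\ufp(f_1)<\lsb(f_2)<\dots<\lsb(f_m)<\ufp(f_m)<u^{-1}\lsb(f_1)
\]
can be satisfied exactly when $p\geq2m$. Hence $3m$ cannot be replaced by
anything less than $2m$ in Theorem~\ref{th:down}. Both examples can be read as
input conditions of algorithms without gates.

\paragraph{Equality tests cannot be allowed.}
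Consider the nodes $x_i+x_i'+x_i''=x_{i+1}$ for $0\leq i<s$, and $x_s+y=z$.
Require $y$ and $z$ to be powers of $2$ with $y=uz$. If we may also test that
$x_i=x_i'=x_i''$, the system becomes $3^sx_0=(2^p-1)y$. It has a dyadic solution
exactly when $3^s$ divides $2^p-1$, that is, when $2\cdot3^{s-1}$ divides $p$.
All the values are then FP numbers. So an algorithm with $O(s)$ inputs and
gates can be correct in all precisions below $2\cdot3^{s-1}$ and still fail in
infinitely many. The same happens if a variable may be added several times.

\paragraph{Products must be forgotten.}
Consider one addition gate with the single operand $x$ and results $(h,t)$.
Specify that we never have both that $|h|$ is a power of $2$ and that
$t=-uh/2$. A violation is an $x$ whose odd part is $2^{p+1}-1$. Now restrict
$x$ to exact products $ab$ of two FP numbers. A violation then exists if and
only if $2^{p+1}-1$ is composite, since its proper divisors are less than
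$2^p$. The specification therefore holds for $p=60$ and fails for every odd
$p\geq3$. Any threshold for this one-gate example would prove that there are
only finitely many Mersenne primes. Replacing products by arbitrary DW numbers,
as in~\cite{GMO}, is thus essential for our results. Correctness on all DW
inputs implies correctness on products, but a transferred counterexample need
not consist of products.

\section*{Conclusion}

For conservative algorithms with an unbounded exponent range, correctness does
not depend on the precision from $3(n+2s+1)$ bits on, and every failure in that
range is witnessed by a parametric family. A complete bit-level verification in
one such precision is therefore a proof for all precisions above $n+2s+1$. The
finitely many smaller precisions must be treated separately. The threshold is
too large for plain enumeration of the inputs, and we have not measured how
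solvers perform on the problems of Theorem~\ref{th:finite}. The best constant
in Theorem~\ref{th:down}, which lies between $2$ and $3$, remains to be
determined.

\end{document}
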